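# Sending Factors Is Optimal: The Exact Cost of Aggregating Low-Rank Gradients over the Air

Claude

*Autonomous unpublished manuscript*

**Abstract.** LASER (Makkuva et al., 2024) sends the factors of a low-rank gradient over a noisy channel and multiplies them at the server. Its convergence guarantee depends on the variance of this product, the *channel influence factor*. We determine the smallest influence factor of any unbiased scheme, allowing nonlinear codes, unlimited bandwidth and feedback. Let $k$ clients each have power $P$ and an $m\times n$ gradient of rank $r$, where $m\le n$. When $r\ll P\ll m$ and $kr\ll m$, we find the optimum including its leading constant. It equals $4rmn/(kP)^2$ when the total power $kP$ is small and $r(m^{1/3}+n^{1/3})^3/(kP)$ when it is large, and one formula covers the range between. Uncoded transmission of randomly signed factors attains it, with at most one pilot round. For a single client, this shows that LASER is optimal at rank one and loses a factor $r$ at rank $r$. We also characterize the optimal total variance up to universal constants for all parameters, and extend the lower bounds to biased training algorithms with memoryless clients.

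## 1 Introduction

In wireless distributed training, clients transmit simultaneously and the server receives a noisy sum. Each client has limited power, so the way a gradient is represented determines how much noise enters the update.

Two lines of work address this problem. (i) Converse bounds limit what any code can do, but they treat gradients without low-rank structure (Jha et al., 2021; Lee et al., 2021; Jha, 2023). (ii) Low-rank schemes exploit that structure, but are compared only with other schemes (Makkuva et al., 2024; Guo et al., 2024).

The analysis of LASER rests on one expression. If the two factors of a unit rank-one matrix are sent with powers $\alpha$ and $\beta$, their noisy product has second moment
$$\Big(1+\frac m\alpha\Big)\Big(1+\frac n\beta\Big).\tag{1}$$
The term $mn/(\alpha\beta)$ comes from multiplying noise by noise, and one might expect a better code to avoid it. We therefore ask:

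*Is (1) a feature of one algorithm, or a limit on all codes?*

We show that it is a limit on all codes when each client is individually weak. Our contributions are as follows.

- We give S-LASER, a signed variant of LASER that is unbiased for any number of clients with arbitrary low-rank gradients (Sec. 3.1).
- We prove a matching converse, with the exact constant, against all codes with feedback (Theorem 1). Its main tool is a leave-one-client-out inequality for principal angles.
- We find the optimal order for all parameters (Theorem 2), and the exact limit for one strong client, where coding does help (Theorem 3).
- We derive minimax training rates without assuming unbiasedness (Theorem 4).

**Notation.** We write $\|\cdot\|$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$ for the Frobenius, operator and nuclear norms, and $\sigma_j(\cdot)$ for singular values in decreasing order. Throughout, $1\le r\le m\le n$. The relation $a\ll b$ means $a/b\to0$ along a sequence of problems. The symbols $\lesssim$ and $\asymp$ hide universal constants. All projectors are orthogonal.

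## 2 Background

**Communication model.** Client $i\in[k]$ holds a matrix $g_i$ in
$$\mathcal G=\{g\in\mathbb R^{m\times n}:\operatorname{rank}g\le r,\ \|g\|\le1\}.$$
The normalization corresponds to the usual assumption that the largest gradient norm is known. A *scheme* uses the channel
$$y_t=\sum_{i=1}^k x_{i,t}+z_t,\qquad z_t\overset{\rm iid}\sim\mathcal N(0,1),$$
any finite number of times. The input $x_{i,t}$ may depend on $g_i$, on shared and private random seeds, and on $y_1,\dots,y_{t-1}$. The last dependence models a noiseless downlink.

As in Makkuva et al. (2024), the power limit within an iteration is a hard constraint: $\sum_t x_{i,t}^2\le P$ always holds. The server computes $\hat g$ from $y$ and the shared seed. The scheme is *unbiased* if $\mathbb E\hat g=\bar g:=\frac1k\sum_i g_i$ for all inputs.

**Definition 1 (Optimal channel influence factor).**
$$\lambda^\star=\inf_{\text{unbiased schemes}}\ \sup_{g_1,\dots,g_k\in\mathcal G}\mathbb E\|\hat g-\bar g\|^2 .$$

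Unbiasedness and this variance are the two properties of the channel that the convergence proof of LASER uses.

**Z-SGD and LASER.** Sending the matrices uncompressed (Z-SGD) gives variance $mn/(k^2P)$. For $k=1$, Makkuva et al. (2024) prove
$$\lambda_{\rm LASER}\le\frac{4rn}P+\frac{4r^2mn}{P^2}.$$
When the singular values are equal, (1) and convexity show that the second term is also a lower bound for LASER, under any power allocation.

## 3 S-LASER: Signed factor transmission

Multiplying summed factors creates cross terms between clients. If each singular pair carries its own random sign on both factors, these terms have mean zero. All $kr$ pairs can then share one pair of transmitted vectors, so the product of noises is incurred only once. This use of signs is the rank-one trick of Ollivier et al. (2015), introduced for training recurrent networks.

Define
$$\varphi(\alpha,\beta)=\frac{\alpha}{m+\alpha}\cdot\frac{\beta}{n+\beta},\qquad 
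\Phi(E)=\sup\Big\{\sum_j\varphi(\alpha_j,\beta_j):\sum_j(\alpha_j+\beta_j)\le E\Big\}.$$
Thus $\varphi$ is the reciprocal of (1). The supremum is over finite lists of nonnegative pairs, which we call *slots*.

### 3.1 Algorithm

**Algorithm 1 (S-LASER).** Fix slots with $\alpha_j,\beta_j>0$ and $\sum_j(\alpha_j+\beta_j)\le kP$. Client $i$ computes the singular value decomposition $g_i=\sum_l\sigma_{il}u_{il}v_{il}^\top$. In slot $j$:

1. Client $i$ draws fresh independent uniform signs $\epsilon_{il}$ and forms
$$p_i=\sum_l\epsilon_{il}\sqrt{\sigma_{il}}\,u_{il},\qquad q_i=\sum_l\epsilon_{il}\sqrt{\sigma_{il}}\,v_{il}.$$
2. All clients send $(\alpha_j/(k\sqrt r))^{1/2}p_i$, followed by $(\beta_j/(k\sqrt r))^{1/2}q_i$.
3. The server undoes the scalings, obtains $y_p$ and $y_q$, and sets $\hat g_j=y_py_q^\top/k$.

The output is $\hat g=\sum_jw_j\hat g_j$, where $w_j=\varphi(\alpha_j,\beta_j)/F$ and $F=\sum_j\varphi(\alpha_j,\beta_j)$.

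The power constraint holds because $\|p_i\|^2=\|q_i\|^2=\|g_i\|_*\le\sqrt r$.

**Proposition 1.** *S-LASER is unbiased, and for all parameters*
$$\mathbb E\|\hat g-\bar g\|^2\le \frac rF+\|\bar g\|^2\min\Big\{1,\frac1F\Big\}.$$
*The slots can be chosen with $F$ arbitrarily close to $\Phi(kP)$.*

### 3.2 Theoretical results

**Theorem 1 (Exact optimum).** *If $r\ll P\ll m$ and $kr\ll m$, then*
$$\lambda^\star=(1+o(1))\,\frac r{\Phi(kP)}.$$
*In particular, with $E_0=(mn)^{1/3}(m^{1/3}+n^{1/3})$:*

*(i) if $kP\ll m$, then $\lambda^\star\sim 4rmn/(kP)^2$;*

*(ii) if $kP\gg E_0$, then $\lambda^\star\sim r(m^{1/3}+n^{1/3})^3/(kP)$.*

*S-LASER attains the optimum in case (i) and whenever $r\to\infty$. In general it is asymptotically within a factor $1+1/r$, and one pilot round removes this factor.*

Both $k$ and $r$ may be fixed or growing, and $n/m$ may be unbounded.

**S-LASER vs. LASER.** For $k=r=1$ and $1\ll P\ll m$, no code improves on LASER's $4mn/P^2$, including the constant $4$. At rank $r$, sending the components separately loses a factor $r$ in the worst case.

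*Proof sketch.* Give the clients independent random gradients. A small unbiased variance forces the posterior mean of their sum to be large. This mean is concentrated on a few singular directions, so it suffices to bound the squared cosines $x_j$ between those directions and the span of the clients' factors.

Counting total information only charges power $-m\log(1-x_j)$ for a left direction, which is too little. We instead reveal all clients but one, project their factors away, and bound the remaining client's alignment with what is left. Summing over clients charges $\alpha_j=mx_j/(1-x_j)$. This rearranges to $x_j=\alpha_j/(m+\alpha_j)$, which gives (1). The full proof is in App. C. ∎

Sampling $k$ stochastic gradients already contributes variance up to $1/k$. The next result determines the total variance for every parameter value.

**Theorem 2 (All regimes).** *For all $m,n,r,k$ and $P>0$,*
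$$\frac1k+\lambda^\star\asymp\frac1k+B,\qquad B:=\min\Big\{\frac{mn}{k^2P},\ \frac{rn}{kP}\Big(1+\frac m{kP}\Big)\Big\}.$$
*The better of Z-SGD and S-LASER attains this order.*

If $P\ll r$ or $kr\gg m$, Z-SGD beats $r/\Phi(kP)$ by an unbounded factor. Hence neither of the corresponding hypotheses of Theorem 1 can be dropped. The hypothesis $P\ll m$ is also needed.

**Theorem 3 (One strong client).** *Let $k=1$, let $r$ be fixed, and let $m/n$ and $P/n$ have positive finite limits as $n\to\infty$. Then*
$$\frac r{1+\lambda^\star}=\max\Big\{\sum_{j=1}^r(1-e^{-\alpha_j/m})(1-e^{-\beta_j/n}):\alpha_j,\beta_j\ge0,\ \sum_j(\alpha_j+\beta_j)\le P\Big\}+o(1).$$

For $r=1$ and $m=n$, the optimal second moment is therefore $(1-e^{-P/2n})^{-2}$. This is strictly smaller than LASER's $(1+2n/P)^2$.

## 4 Consequences for training

### 4.1 Rates for arbitrary algorithms

Consider $f(\theta)=\frac12\|\theta\|^2-\mathbb E_{g\sim\mathcal D}\langle\theta,g\rangle$, where $\mathcal D$ is an unknown distribution on $\mathcal G$. The quadratic term is known to the server, as weight decay would be.

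In each of $T$ iterations, every client draws a fresh sample and a scheme with power $P$ is run. The scheme may be biased and may depend on all earlier channel outputs. Clients keep no private record of earlier samples. Let $R_T$ be the minimax value of $\mathbb Ef(\theta_{\rm out})-\min f$.

**Theorem 4.** *For all parameters, the lower and upper limits of $2TR_T$ as $T\to\infty$ are both $\asymp 1/k+B$. Under the hypotheses of Theorem 1, both are $(1+o(1))\,r/\Phi(kP)$.*

### 4.2 Power control

Makkuva et al. (2024) found constant power to be the best of the schedules they tested. For memoryless clients in case (i) of Theorem 1, it is suboptimal for every code.

To see this, run S-LASER in a fraction $kP/m$ of the iterations with power $m/k$, and stay silent otherwise. The average power is $P$. By Proposition 1, each active iteration has total variance $O(rn/m)$, so averaging gives excess loss $O(rn/(kPT))$. By Theorem 4, constant power is worse by a factor of order at least $m/(kP)\to\infty$.

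This also shows that a converse using only average power cannot prove Theorem 1.

### 4.3 Communication cost

Each slot uses $m+n$ channel symbols. In case (i) one slot suffices, compared with $r(m+n)$ symbols for LASER. Case (ii) uses about $kP/E_0$ slots. The optional pilot round in our proof uses $O(mn)$ further symbols.

**Related work.** **(i) Low-rank aggregation.** LASER builds on PowerSGD (Vogels et al., 2019). Guo et al. (2024) aggregate factors over multi-antenna channels, and Xia et al. (2026) aggregate low-rank adapters through sketches. Our signs and balanced factors come from Ollivier et al. (2015). The contribution here is their optimality over a noisy channel.

**(ii) Converse bounds.** Gastpar (2008) proved that uncoded transmission is exactly optimal for a Gaussian sensor network. Jha et al. (2021), Jha (2023) and Lee et al. (2021) give limits for over-the-air optimization and estimation. Safaryan et al. (2022) bound the variance of unbiased vector compression. The closest antecedent of the inverse-square law is due to Barnes et al. (2020), who show that Fisher information grows at most quadratically in a bit budget when scores are subexponential. Like them, we bound a conditional mean and apply the van Trees inequality. These results do not give the rank dependence or the constants above.

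## 5 Conclusion

For individually weak clients, the expression (1) determines the best variance of every unbiased code, and signed factor transmission attains it. Our results concern the transmission stage over Gaussian channels. They do not bound methods in which clients store past gradients, such as error feedback. The exact constants remain open when $P\asymp r$, when $kr\asymp m$, and when several clients each have $P\asymp m$.

---

# Appendix

**Organization.** App. A collects standard tools. App. B states the lemmas for the converse. App. C proves the main results, and App. D proves the lemmas.

## A Toolbox

**Properties of $\Phi$.** The function $\Phi$ is nondecreasing, and
$$\Phi(tE)\le t^2\Phi(E)\ \ (t\ge1),\qquad \Phi(E)\le\frac{E^2}{4mn},\qquad \Phi(E)\le\frac E{(m^{1/3}+n^{1/3})^3}\le\frac En.\tag{2}$$
The first bound holds slot by slot. The second follows from $\varphi\le\alpha\beta/(mn)$, and one slot with $\alpha=\beta$ attains it asymptotically when $E\ll m$. The third follows from Hölder's inequality,
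$$(m+\alpha)(\alpha+\beta)(\beta+n)\ge\alpha\beta\,(m^{1/3}+n^{1/3})^3.$$
Equality holds at $\alpha=m^{2/3}n^{1/3}$, $\beta=m^{1/3}n^{2/3}$, whose sum is $E_0$. Repeating this slot attains the third bound asymptotically when $E\gg E_0$. Thus cases (i) and (ii) of Theorem 1 follow from its general formula.

Using one balanced slot when $E\le2n$, and $\lfloor E/2n\rfloor$ slots $(n,n)$ otherwise, we also get
$$\Phi(E)\asymp\frac En\min\Big\{1,\frac Em\Big\}.\tag{3}$$

**Entropy inequality.** For probability laws $\nu,\mu$ and bounded $h$,
$$\mathbb E_\nu h\le {\rm KL}(\nu\|\mu)+\log\mathbb E_\mu e^h.\tag{4}$$

**Haar frames.** Write a standard Gaussian $m\times r$ matrix as $G=U(G^\top G)^{1/2}$. Then $U$ is a uniform (Haar) orthonormal frame, independent of $G^\top G$. A uniformly chosen singular value $s$ of $G$ has $\mathbb Es^2=m$ and $\mathbb Es^4=m(m+r+1)$. By invariance and Hölder's inequality,
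$$\mathbb E[G\mid U]=c_mU,\qquad c_m^2=(\mathbb Es)^2\ge\frac{(\mathbb Es^2)^3}{\mathbb Es^4}\ge\frac m3.\tag{5}$$

The singular values of a standard Gaussian $m\times K$ matrix lie in $\sqrt m\pm(\sqrt K+t)$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001). Let $\mathbf U=[U_1\cdots U_k]$ consist of independent Haar frames. By (5) and Jensen's inequality, for every fixed $p\ge1$,
$$\mathbb E\|\mathbf U\|_{\rm op}^{2p}\le C_p(1+kr/m)^p.\tag{6}$$
If $kr\ll m$, all singular values of $[G_1\cdots G_k]/\sqrt m$, and hence of its blocks, tend to $1$ in probability. The same then holds for $\mathbf U$.

**Wilks' distribution** (Anderson, 2003, §8.4). Let $\Pi$ be a fixed projector of rank $J\le m-r$. Then $\det(I-U^\top\Pi U)$ is distributed as a product of independent ${\rm Beta}\big(\frac{m-J-l+1}2,\frac J2\big)$ variables, $l=1,\dots,r$.

## B Technical lemmas

Let all $U_i\in\mathbb R^{m\times r}$ and $V_i\in\mathbb R^{n\times r}$ be independent Haar frames, and give client $i$ the matrix $X_i=U_iV_i^\top/\sqrt r$. For deterministic encoders, put
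$$S=\sum_iX_i=\frac{\mathbf U\mathbf V^\top}{\sqrt r},\qquad A=\mathbb E[S\mid y],\qquad \Gamma=\mathbb E\|A\|^2.$$
Let $\Gamma^\star$ be the supremum of $\Gamma$ over all such encoders with power $P$.

**Lemma 1.** $\lambda^\star+1/k\ge1/\Gamma^\star$.

If we condition on the data of every client except $i$, their channel inputs can be computed from past outputs and subtracted. What remains is a single-client code with feedback. The next lemma therefore applies conditionally to each client.

**Lemma 2 (Information).** *Let one client encode a random variable $\xi$ deterministically, with feedback and power $P$. The information density $\imath=\log\frac{p(y\mid\xi)}{p(y)}$ satisfies*
$$\mathbb E\imath\le P/2,\qquad \mathbb E(\imath-P/2)_+^2\le4P.$$

**Lemma 3 (Few directions matter).** *For every integer $J\ge0$,*
$$\mathbb E\sum_{j>J}\sigma_j(A)^2\lesssim\frac{k^2}{mn}\Big(P+\frac{P^2}{r(J+1)}\Big).$$

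**Lemma 4 (Alignment costs power).** *Let $J\ge2$ be even, with $J+r\ll m$ and $rJ\ll P$. Let $\Pi_i,\Pi_i'$ be projectors of rank at most $J$, determined by $y$ and $(U_l,V_l)_{l\ne i}$. Then*
$$\mathcal E_i:=-m\log\det(I-U_i^\top\Pi_iU_i)-n\log\det(I-V_i^\top\Pi_i'V_i)\le(1+o(1))P+\Delta_i,$$
*where $\Delta_i\ge0$ and $\mathbb E\Delta_i^2=O(P)$. The bounds are uniform over $i$, the encoders and the projectors.*

Note that $m\|\Pi_iU_i\|^2+n\|\Pi_i'V_i\|^2\le\mathcal E_i$. The last lemma is deterministic.

**Lemma 5 (Leave one client out).** *Let $\eta>0$ be smaller than a suitable universal constant, and suppose $(1-\eta)^2I\preceq\mathbf U^\top\mathbf U\preceq(1+\eta)^2I$. Let $\Pi$ be a projector of rank $J$. Let $R$ project onto the range of $\mathbf U$, and let $R_{-i}$ project onto the span of the blocks other than $U_i$. Let $\Pi_i$ project onto the range of $(I-R_{-i})\Pi$. If $\|\Pi_iU_i\|^2\le\eta$ for every $i$, then the numbers $x_j=\sigma_j(\Pi R)^2$ satisfy*
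$$\sum_{j=1}^J\frac{x_j}{1-x_j}\le(1+O(\eta))\sum_{i=1}^k\|\Pi_iU_i\|^2.$$

## C Proofs of the main results

### C.1 Proof of Proposition 1

Fix a slot $(\alpha,\beta)$. Let $a,b$ index the singular pairs of all clients. Put $p=\sum_ip_i$, $q=\sum_iq_i$ and $N=\sum_a\sigma_a\le k\sqrt r$. Then $\mathbb Epq^\top=k\bar g$ and $\mathbb E\|p\|^2=\mathbb E\|q\|^2=N$. Moreover,
$$\mathbb E\|pq^\top-k\bar g\|^2=\sum_{a\ne b}\sigma_a\sigma_b\big(1+\langle u_a,u_b\rangle\langle v_a,v_b\rangle\big)\le N^2+k^2\|\bar g\|^2,$$
where the inequality adds the nonnegative diagonal terms.

The noises in $y_p$ and $y_q$ are independent and centered, with coordinate variances $k\sqrt r/\alpha$ and $k\sqrt r/\beta$. They leave the mean of the product unchanged and add
$$Nk\sqrt r\Big(\frac m\alpha+\frac n\beta\Big)+\frac{k^2rmn}{\alpha\beta}$$
to its variance. Hence $\hat g_j$ is unbiased, with variance at most $r/\varphi(\alpha_j,\beta_j)+\|\bar g\|^2$.

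The slots are independent, so $\hat g$ has variance at most $r/F+\|\bar g\|^2\sum_jw_j^2$. Finally, $\sum_jw_j^2\le\max_jw_j\le\min\{1,1/F\}$. ∎

### C.2 Proof of Theorem 1

Write $\Phi=\Phi(kP)$.

**Converse.** By (2), $r/\Phi\ge rn/(kP)\gg1/k$. By Lemma 1, it suffices to show that $\Gamma\le(1+o(1))\Phi/r$ uniformly over encoders.

*Step 1: truncation.* The hypotheses give $(1+kP/m)\,r/P\to0$. Choose an even $J$ with
$$1+kP/m\ll J\ll P/r.$$
Let $\Pi,\Pi'$ project onto the top $J$ left and right singular vectors of $A$. Both are functions of $y$. By Lemma 3 and (3),
$$\mathbb E\sum_{j>J}\sigma_j(A)^2\lesssim\frac\Phi r\Big(1+\frac{kP}m\Big)\Big(\frac rP+\frac1J\Big)=o(\Phi/r).$$
Since $\Pi A\Pi'=\mathbb E[\Pi S\Pi'\mid y]$, Jensen's inequality gives
$$r\Gamma\le\mathbb E\|\Pi\mathbf U\mathbf V^\top\Pi'\|^2+o(\Phi).\tag{7}$$

*Step 2: the typical event.* Define $\Pi_i$ from $(\Pi,\mathbf U)$ as in Lemma 5, and $\Pi_i'$ likewise from $(\Pi',\mathbf V)$. They depend only on $y$ and the other clients' frames, so Lemma 4 applies.

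Fix a small $\eta$. Let $\Omega$ be the event that all singular values of $\mathbf U$ and $\mathbf V$ lie in $[1-\eta,1+\eta]$ and that $\max_i\mathcal E_i\le\eta m$. By Chebyshev's inequality and a union bound, the last condition fails with probability $O(kP/(\eta m)^2)=o(1)$. Hence $\mathbb P(\Omega)\to1$.

On $\Omega$, Lemma 5 applies on both sides. Let $x_j,x_j'$ be the resulting numbers, and set $\alpha_j=mx_j/(1-x_j)$ and $\beta_j=nx_j'/(1-x_j')$. Then
$$x_jx_j'=\varphi(\alpha_j,\beta_j),\qquad\sum_j(\alpha_j+\beta_j)\le(1+O(\eta))\sum_i\mathcal E_i.$$
Also $\sigma_j(\Pi\mathbf U)^2\le(1+\eta)^2x_j$, and similarly for $\mathbf V$. Von Neumann's trace inequality and (2) now give, on $\Omega$,
$$\|\Pi\mathbf U\mathbf V^\top\Pi'\|^2\le(1+\eta)^4\sum_jx_jx_j'\le(1+O(\eta))\,\Phi\,\max\Big\{1,\frac{\sum_i\mathcal E_i}{kP}\Big\}^2.$$
By Lemma 4 and Minkowski's inequality, the maximum tends to $1$ in $L^2$. So $\Omega$ contributes at most $(1+O(\eta)+o(1))\Phi$ to the expectation in (7).

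*Step 3: the complement.* Put $W=(m\|\Pi\mathbf U\|^2+n\|\Pi'\mathbf V\|^2)/(kP)$. Lemma 4, applied with the projectors $\Pi,\Pi'$ themselves, gives $\mathbb E(W-1)_+^2\to0$. By (3), we always have
$$\|\Pi\mathbf U\mathbf V^\top\Pi'\|^2\le\min\Big\{\frac{kPW}m,\|\mathbf U\|_{\rm op}^2\Big\}\frac{kPW}n\lesssim\Phi\,\big(W^2+\|\mathbf U\|_{\rm op}^4\big).$$
Together with (6) and $\mathbb P(\Omega^c)\to0$, this shows that $\Omega^c$ contributes $o(\Phi)$. Letting $\eta\to0$ proves the converse.

**Achievability.** Proposition 1 gives $\lambda^\star\le r/\Phi+\min\{1,1/\Phi\}$. This proves the claims about S-LASER, and proves the theorem when $\Phi\to0$.

Passing to a subsequence, suppose that $\Phi$ is bounded away from zero. By (2), so is $kP/n$, and hence $k\to\infty$. Set $\delta=k^{-1/4}$ and $J=\lceil k^{1/4}\rceil$.

In a pilot round, each client sends $\sqrt{\delta P}\,g_i$. Through the feedback link everyone learns $\bar g+Z$, where the Gaussian matrix $Z$ satisfies
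$$\mathbb E\|Z\|_{\rm op}\le\frac{2\sqrt n}{k\sqrt{\delta P}}\to0.$$
Let $\Pi$ project onto the top $J$ left singular vectors of $\bar g+Z$. Since $\|\bar g\|_*\le\sqrt r$, Weyl's inequality gives $\|(I-\Pi)\bar g\|_{\rm op}\le\sqrt r/J+2\|Z\|_{\rm op}$. Multiplying by the nuclear norm shows that $\mathbb E\|(I-\Pi)\bar g\|^2=o(r)$.

The clients now make two transmissions.

- They send the $Jn$ coordinates of $\Pi g_i$ uncoded, with power $\delta P$. The variance is $Jn/(\delta k^2P)=o(n/(kP))=o(r/\Phi)$.
- They send $(I-\Pi)g_i\in\mathcal G$ by S-LASER, with power $(1-2\delta)P$. By Proposition 1 and (2), the expected variance is at most $(1+o(1))\,r/\Phi$.

Given $\Pi$, the two estimates are independent and their sum is unbiased for $\bar g$. ∎

### C.3 Proof of Theorem 2

Z-SGD, Proposition 1 and (3) give $\lambda^\star\lesssim B$. For the converse, Lemma 3 with $J=0$ gives
$$\Gamma\lesssim\frac{k^2P}{mn}+\frac{k^2P^2}{rmn}.\tag{8}$$

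For a second bound, condition on $\mathbf U$. If $\|M\|=1$, then $\langle M,S\rangle=r^{-1/2}\langle M^\top\mathbf U,\mathbf V\rangle$. By (5) and Jensen's inequality,
$$\log\mathbb E\big[e^{t\langle M,S\rangle}\mid\mathbf U\big]\le\frac{3t^2\|\mathbf U\|_{\rm op}^2}{2rn}.$$
Let $D$ be the relative entropy of the law of $\mathbf V$ given $(\mathbf U,y)$ with respect to its prior. Optimizing (4) over $t$ and $M$ gives
$$\|\mathbb E[S\mid\mathbf U,y]\|^2\le \frac{6D\|\mathbf U\|_{\rm op}^2}{rn}.$$
For each fixed $\mathbf U$, independence of the $V_i$ and Lemma 2 give
$$\mathbb E[D\mid\mathbf U]=I(\mathbf V;y)\le\sum_iI\big(V_i;y\mid (V_l)_{l\ne i}\big)\le kP/2.$$
By Jensen's inequality and (6),
$$\Gamma\lesssim\frac{k^2P}{mn}+\frac{kP}{rn}.\tag{9}$$
The smaller of (8) and (9) is $\lesssim1/B$. Hence $1/\Gamma^\star\gtrsim B$, and Lemma 1 completes the proof. ∎

### C.4 Proof of Theorem 3

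Let $\Psi$ denote the maximum in the statement.

**Converse.** Take an even $J$ with $1\ll J\ll n$, and define $\Pi,\Pi'$ as in Step 1 of C.2. Lemma 3 gives
$$r\Gamma\le\mathbb E\|\Pi U_1V_1^\top\Pi'\|^2+o(1).$$
Write the decreasing eigenvalues of $U_1^\top\Pi U_1$ as $1-e^{-\alpha_j/m}$, and those of $V_1^\top\Pi'V_1$ as $1-e^{-\beta_j/n}$. By Lemma 4, $\sum_j(\alpha_j+\beta_j)\le(1+o(1))P$ with probability tending to one. On this event the trace inequality bounds the squared norm by $\Psi+o(1)$. It is always at most $r$, so Lemma 1 gives $r/(1+\lambda^\star)\le\Psi+o(1)$.

**Achievability.** We use a classical spherical codebook with orthogonal signalling. Fix $\delta\in(0,1)$. To send a unit vector $u\in\mathbb R^m$ with power $\alpha$ proportional to $m$, share $N=\lfloor e^{(1-\delta)\alpha/2}\rfloor$ independent uniform unit vectors. The client sends $\sqrt\alpha\,e_j\in\mathbb R^N$, where $j$ indexes the closest one. The server outputs the codeword $\hat u$ indexed by the largest received coordinate.

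Since $\sqrt\alpha-\sqrt{2\log N}\to\infty$, decoding succeeds with probability tending to one. For fixed $t\in(0,1)$, the cap $\{a:\langle a,u\rangle\ge t\}$ has measure $(1-t^2)^{m/2}e^{o(m)}$. By rotation invariance, $\mathbb E\hat u=cu$ for a known constant $c$, and therefore $c^2=1-e^{-(1-\delta)\alpha/m}+o(1)$.

Let $g=\sum_l\sigma_lu_lv_l^\top$. Spend power $\sqrt n$ to send the singular values uncoded, giving unbiased estimates $\hat\sigma_l$ of variance $n^{-1/2}$. Split the remaining power among $r$ slots in the proportions that maximize the limit of $\Psi$.

Coding $u$ and $v$ independently in slot $j$ gives $\mathbb E\hat u\hat v^\top=c_juv^\top$, with $c_j=0$ for unused slots. Put $\bar c=\frac1r\sum_jc_j^2$. Assign singular pairs to slots by a shared uniform permutation $\pi$, and output
$$\hat g=\frac1{\bar c}\sum_l\hat\sigma_l\,c_{\pi(l)}\,\hat u_l\hat v_l^\top.$$
This estimate is unbiased. Given $\pi$, the summands are independent and have orthogonal means, so $\mathbb E\|\hat g\|^2=(\|g\|^2+o(1))/\bar c$. As $\bar c\le1$, we get $1+\lambda^\star\le1/\bar c+o(1)$. Finally, $r\bar c-\Psi\to0$ as $n\to\infty$ and then $\delta\to0$. ∎

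### C.5 Proof of Theorem 4

We have $f(\theta)-\min f=\frac12\|\theta-\mathbb Eg\|^2$. Averaging $T$ unbiased estimates gives $2TR_T\le\lambda^\star+1/k$. In view of C.2, C.3 and $\Gamma^\star\le\mathbb E\|S\|^2=k$, it remains to prove
$$\liminf_{T\to\infty}2TR_T\ge1/\Gamma^\star.$$

Put $d=mn$. The matrix $X_1$ is centered with covariance $I/d$. For $\|\theta\|\le h\le1/(2d)$, let $\mathcal D_\theta$ have density $1+d\langle\theta,X\rangle$ with respect to the law of $X_1$. Its mean is $\theta$.

Condition on all seeds. Given the past, the likelihood ratio of one iteration's output against $\theta=0$ is
$$L_\theta(y)=\mathbb E_0\Big[\prod_i(1+d\langle\theta,X_i\rangle)\,\Big|\,y\Big].$$
Thus $L_\theta=1+O(h)$ and $\nabla_\theta L_\theta=dA+O(h)$, with constants depending only on $d$ and $k$. The conditional Fisher information has trace
$$\mathbb E_0\big[\|\nabla_\theta L_\theta\|^2/L_\theta\big]\le d^2\Gamma^\star+O(h).$$
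These traces add over iterations, because the scores are martingale differences.

Let $I_T$ be the total Fisher information. For a smooth compactly supported prior density $\rho$, the van Trees inequality (Gill and Levit, 1995) states that
$$\mathbb E\|\theta_{\rm out}-\theta\|^2\ge\frac{d^2}{\int\rho\operatorname{tr}I_T+\int\|\nabla\rho\|^2/\rho}.$$
Rescale a fixed prior of finite Fisher information to the ball of radius $h=T^{-1/4}$. The denominator is at most $Td^2\Gamma^\star+O(Th+h^{-2})=T(d^2\Gamma^\star+o(1))$. ∎

## D Proofs of the technical lemmas

### D.1 Proof of Lemma 1

Take an unbiased scheme with worst-case variance $\lambda$. Since $\mathbb E\|S\|^2=k$, we have $\mathbb E\langle\hat g,S\rangle=1$ and $\mathbb E\|\hat g\|^2\le\lambda+1/k$. Given all the seeds $\omega$, the encoders are deterministic. By Cauchy–Schwarz,
$$1=\mathbb E\big\langle\hat g,\mathbb E[S\mid y,\omega]\big\rangle\le\sqrt{(\lambda+1/k)\,\Gamma^\star}.\qquad∎$$

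### D.2 Proof of Lemma 2

We compare with the law of pure noise, as is standard for energy constraints (Polyanskiy et al., 2011). Let $L$ be the density of $y$ relative to that law. Then
$$\imath+\log L=M+\tfrac12\sum_tx_t^2,\qquad M=\sum_tx_tz_t.$$
Since $z_t$ is independent of $\xi$ and the past, $\mathbb EM=0$ and $\mathbb EM^2\le P$. Both $\mathbb E\imath$ and $\mathbb E\log L$ are nonnegative, so each is at most $P/2$.

For $0<s\le1$ we have $s\log^2s\le2(s\log s-s+1)$. This is the inequality $e^t\ge1+t+t^2/2$ at $t=-\log s$. The right side is nonnegative for every $s>0$. Integrating against the noise law gives
$$\mathbb E(-\log L)_+^2\le2\,\mathbb E\log L\le P.$$
The claim follows from $(\imath-P/2)_+\le|M|+(-\log L)_+$. ∎

### D.3 Proof of Lemma 3

Let $c=c_mc_n$, so that $c^2\ge mn/9$. Let $M$ have singular values $b_j\le1/2$, and let $G,H$ be independent standard Gaussian matrices of sizes $m\times r$ and $n\times r$. By (5) and Jensen's inequality,
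$$\log\mathbb Ee^{c\sqrt r\langle M,X_i\rangle}\le\log\mathbb Ee^{\langle M,GH^\top\rangle}=-\frac r2\sum_j\log(1-b_j^2)\le r\|M\|^2.$$

Let $D_i$ be the relative entropy, with respect to its prior, of the law of $(U_i,V_i)$ given $y$ and the other frames. It is a conditional expectation of the information density in Lemma 2. Hence $\bar D=\frac1k\sum_i\mathbb E[D_i\mid y]$ satisfies $\mathbb E\bar D\le P/2$ and $\mathbb E\bar D^2\lesssim P^2+P$.

Apply (4) to each client, average over the other frames given $y$, and sum over clients. This gives
$$\frac{c}{k\sqrt r}\langle M,A\rangle-\|M\|^2\le\frac{\bar D}r .$$
Put $\tau_j=c\,\sigma_j(A)/(k\sqrt r)$. Choose $M$ with the singular vectors of $A$ and with $b_j=\frac12\min\{\tau_j,1\}$. Since $\tau_jb_j-b_j^2\ge\tau_jb_j/2$, we obtain
$$Q:=\sum_j\min\{\tau_j,\tau_j^2\}\le4\bar D/r.$$

The terms with $\tau_j\le1$ contribute at most $Q$ to $\sum_{j>J}\tau_j^2$. If $j>J$ and $\tau_j>1$, then $\tau_j\le Q/(J+1)$. Therefore
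$$\sum_{j>J}\tau_j^2\le Q+\frac{Q^2}{J+1}.$$
Take expectations and multiply by $k^2r/c^2$. ∎

### D.4 Proof of Lemma 4

Condition on the other clients' frames. Enlarging the projectors increases $\mathcal E_i$, so assume that both have rank $J$. Choose $\varepsilon\to0$ slowly enough that $J+r\le\varepsilon m/2$ and $rJ\log(2/\varepsilon)\ll P$.

First consider the product of the marginal laws of $(U_i,V_i)$ and $y$. Under it the projectors are independent of the frames, so Wilks' distribution applies. Put $u=(1-\varepsilon)m/2$. Each of its factors $\zeta\sim{\rm Beta}(a,J/2)$ has $a\le m/2$ and $a-u\ge\varepsilon m/4$. Hence
$$\mathbb E\zeta^{-u}=\prod_{l=0}^{J/2-1}\frac{a+l}{a-u+l}\le(2/\varepsilon)^{J/2}.$$
The same holds in dimension $n$. Under the product law, therefore, $\mathbb Ee^{(1-\varepsilon)\mathcal E_i/2}\le(2/\varepsilon)^{rJ}$.

Under the true joint law, it follows that
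$$Y=\tfrac12(1-\varepsilon)\mathcal E_i-\imath-rJ\log(2/\varepsilon)$$
satisfies $\mathbb Ee^Y\le1$. Thus $\mathbb P(Y>t)\le e^{-t}$ and $\mathbb EY_+^2\le2$. Rearranging the definition of $Y$,
$$(1-\varepsilon)\mathcal E_i\le P+2rJ\log(2/\varepsilon)+2(\imath-P/2)_++2Y_+.$$
Lemma 2 and $P\to\infty$ complete the proof. ∎

### D.5 Proof of Lemma 5

Let the columns of $O\in\mathbb R^{m\times J}$ be an orthonormal basis of the range of $\Pi$. Write $O=\mathbf UC+O_\perp$ with $RO_\perp=0$, and split $C$ into blocks $C_i\in\mathbb R^{r\times J}$. The matrix $N=O_\perp^\top O_\perp$ has eigenvalues $1-x_j$, and
$$I-N=C^\top\mathbf U^\top\mathbf UC\preceq(1+\eta)^2C^\top C.\tag{10}$$

Put $T_i=U_i^\top(I-R_{-i})U_i$. The distance from $U_iz$ to the span of the other blocks is at least $(1-\eta)\|z\|$, so $(1-\eta)^2I\preceq T_i\preceq I$. The columns of $O_i=(I-R_{-i})O$ span the range of $\Pi_i$, and
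$$U_i^\top O_i=T_iC_i,\qquad O_i^\top O_i=C_i^\top T_iC_i+N.$$

The hypothesis gives $\|U_i^\top O_iz\|^2\le\eta\|O_iz\|^2$ for every $z$. Hence
$$\big((1-\eta)^4-\eta\big)\,C_i^\top C_i\preceq\eta N,$$
and so $C_i^\top C_i\preceq2\eta N$ for small $\eta$.

If $Nz=0$, then $Cz=0$ and $O_\perp z=0$, so $Oz=0$ and $z=0$. Thus $N$ is invertible, and $N\preceq O_i^\top O_i\preceq(1+2\eta)N$. It follows that
$$\|\Pi_iU_i\|^2=\operatorname{tr}\big[T_iC_i(O_i^\top O_i)^{-1}C_i^\top T_i\big]\ge\frac{(1-\eta)^4}{1+2\eta}\operatorname{tr}\big[N^{-1}C_i^\top C_i\big].$$
Summing over $i$ and using (10),
$$\sum_i\|\Pi_iU_i\|^2\ge(1-O(\eta))\operatorname{tr}\big[N^{-1}(I-N)\big]=(1-O(\eta))\sum_j\frac{x_j}{1-x_j}.\qquad∎$$
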